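# Tossing Monotone Coins Without the Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We observe one toss of each of $n$ coins and estimate their success probabilities, competing with nondecreasing sequences that have $m$ constant blocks. Known oracle inequalities charge $m\log(en/m)$ for isotonic regression and $m\log\log(16n/m)$ for a penalized variant. We show that, beyond a constant per block, one need only pay to describe the orders of magnitude of the block lengths. This gives an oracle inequality with leading constant one whose remainder does not involve $n$. The remainder is $O(m)$ whenever neighboring blocks have comparable lengths. The result holds for squared loss and for Kullback–Leibler loss, with no condition on the true probabilities. Lower bounds show that the price of unequal lengths is optimal, including its constant.

## 1 INTRODUCTION

Shape constrained estimators can converge unusually fast at signals with simple structure [Zhang, 2002, Chatterjee et al., 2015, Bellec, 2018]. Neykov [2019] established this for independent tosses

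$$O_i\sim Ber(p_i),\qquad i\in[n].\tag{1.1}$$

His Theorem 2.2 states that the isotonic regression $\widehat{\mathbf p}$ satisfies

$$\mathbb E\|\widehat{\mathbf p}-\mathbf p\|_2^2\le\|\mathbf p-\mathbf u\|_2^2+8\pi m\log(en/m)\tag{1.2}$$

for every nondecreasing $\mathbf u$ with $m$ constant blocks.

The logarithm cannot be removed for this estimator. By an identity of Soloff et al. [2019], its risk at $\mathbf p=(\frac12,\dots,\frac12)$ is $\frac14\sum_{i\le n}1/i$. Its Kullback–Leibler risk is infinite whenever $0<p_1<1$, because $O_1=0$ forces $\widehat p_1=0$. Recent work on the same estimator includes $\ell_1$ bounds under heteroscedastic noise [Baraud, 2026] and instance-specific rates under Gaussian noise [Shang, 2026].

Other estimators have been considered. Bellec and Tsybakov [2015] used aggregation in the Gaussian model and obtained leading constant one with a remainder of the order in (1.2). The closest result to ours is Theorem 3.1 of Gao et al. [2020], whose noise assumptions cover (1.1). It bounds the risk of a penalized estimator by a constant multiple of $\|\mathbf p-\mathbf u\|_2^2+m\log\log(16n/m)$. They also show that this rate is minimax in the Gaussian model for $m\ge2$.

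Their least favorable signals, however, have blocks of very different lengths. For detecting a single change in mean, Verzelen et al. [2023] showed that the iterated logarithm can be made to depend on the position of the change. We prove an estimation result of this kind for any number of monotone steps, under arbitrary misspecification.

### 1.1 Summary of Results

Let $d$ be either squared loss, with $\beta=\frac12$, or Kullback–Leibler loss, with $\beta=1$. If $\mathbf u$ has constant blocks of lengths $n_1,\dots,n_m$, define its *imbalance*

$$\Lambda(\mathbf u)=\sum_{j=1}^{m-1}\log\Big(1+\Big|\log\frac{n_{j+1}}{n_j}\Big|\Big).$$

- For each $\eta\in(0,1]$ we construct an estimator $\widetilde{\mathbf p}$ such that, for all $\mathbf p\in[0,1]^n$ and all nondecreasing $\mathbf u\in[0,1]^n$,
$$\mathbb E\,d(\mathbf p,\widetilde{\mathbf p})\le d(\mathbf p,\mathbf u)+(1+\eta)\beta\Lambda(\mathbf u)+Cm/\eta .$$
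If neighboring lengths have bounded ratios, the excess risk per coin is $O(m/n)$. This is the order attainable when the blocks are known.
- More generally, $\Lambda$ can be replaced by the length of any prefix code for $(\lfloor\log_2n_j\rfloor)_{j\le m}$, measured in nats. For two blocks we prove a converse: the risks of every estimator obey a Kraft inequality.
- When all lengths are within a factor $R$ of each other and $n\ge m^3R^2$, the minimax risk for $m\ge2$ is $(\beta+o(1))(m-1)\log\log R$ as $R\to\infty$.

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$ and let $\mathcal S_n^\uparrow$ be the set of nondecreasing vectors in $[0,1]^n$. The number of distinct values of $\mathbf u$ is $m(\mathbf u)$, and $\bar x_I$ is the average of $\mathbf x$ over $I$. A *partition* of $[n]$ always consists of consecutive intervals, called blocks. The letter $C$ denotes an absolute constant that may change between occurrences, and $a\lesssim b$ means $a\le Cb$.

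### 1.3 Organization

Section 2 gives the estimator, the results and the proof of the main theorem. Section 3 discusses limitations. The remaining proofs are in the supplement.

## 2 PAYING ONLY FOR THE SCALES OF THE BLOCKS

We treat the two losses together. Each comes with a constant $\beta$ and an increasing bijection $\theta$ of $[0,1]$.

| $d(x,y)$ | $\beta$ | $\theta(x)$ |
|---|---|---|
| $(x-y)^2$ | $1/2$ | $x$ |
| $\mathrm{kl}(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$ | $1$ | $\frac2\pi\arcsin\sqrt x$ |

Put $d(\mathbf p,\mathbf u)=\sum_id(p_i,u_i)$ and $h(x,y)=|\theta(x)-\theta(y)|$. The *midpoint* of $x$ and $y$ will mean $\theta^{-1}((\theta(x)+\theta(y))/2)$.

The *profile* of a partition $\mathcal N=(N_1,\dots,N_m)$ is $\mathbf k(\mathcal N)=(\lfloor\log_2|N_j|\rfloor)_{j\le m}$. The estimator depends on the loss, an integer $K\ge2$, and nonnegative weights $w$ on profiles with total mass at most one.

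Assign the coins independently and uniformly to $K$ folds. Fix one fold and let $\xi_i$ indicate membership in it. The *pilot* consists of all the $\xi_i$ and the tosses with $\xi_i=1$. Section 2.3 constructs from the pilot a countably supported prior $\Pi$ on $(0,1)^n$. For $i$ with $\xi_i=0$, define

$$\Pi_i(\mathbf v)\propto\Pi(\mathbf v)\exp\Big(-\frac1\beta\sum_{i'<i}(1-\xi_{i'})\,d(O_{i'},v_{i'})\Big),\qquad \Psi_i(y)=-\beta\log\sum_{\mathbf v}\Pi_i(\mathbf v)e^{-d(y,v_i)/\beta}.$$

The forecast for coin $i$ is $q_i=(1+\Psi_i(0)-\Psi_i(1))/2$ under squared loss and $q_i=\sum_{\mathbf v}\Pi_i(\mathbf v)v_i$ under Kullback–Leibler loss. Let $\widetilde p_i$ be the average of the $K-1$ forecasts whose pilot fold does not contain $i$. Averaging over the fold assignment removes the randomization without increasing the risk.

These forecasts are those of the aggregating algorithm of Vovk [1990]. Turning sequential guarantees into risk bounds and learning a prior on part of the sample are also established ideas [see Catoni, 2004]. We use them in the following form.

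**Lemma 2.1** (Aggregation)**.** If $\mathbf v$ is a function of the pilot with $\Pi(\mathbf v)>0$, then

$$\mathbb E\sum_i(1-\xi_i)\,[d(p_i,q_i)-d(p_i,v_i)]\le\beta\,\mathbb E\log\frac1{\Pi(\mathbf v)}.$$

Let $\mathbf f$ be the isotonic regression of the true vector $\mathbf p$, and put

$$W(\mathcal N)=\sum_j\sum_{i\in N_j}d(f_i,\bar f_{N_j}).$$

**Theorem 2.2** (Profile Oracle Inequality)**.** For every $\mathbf p\in[0,1]^n$ and every partition $\mathcal N$ with $m$ blocks,

$$\mathbb E\,d(\mathbf p,\widetilde{\mathbf p})\le d(\mathbf p,\mathbf f)+W(\mathcal N)+\frac{K\beta}{K-1}\log\frac1{w(\mathbf k(\mathcal N))}+CKm.$$

Moreover, $d(\mathbf p,\mathbf f)+W(\mathcal N)\le d(\mathbf p,\mathbf u)$ for every $\mathbf u\in\mathcal S_n^\uparrow$ that is constant on the blocks of $\mathcal N$.

Risk bounds in terms of description length go back to Barron and Cover [1991]. The point here is how little has to be described. The positions of the jumps and the values on the blocks together cost only $O(Km)$. A choice of $w$ that encodes the increments of the profile gives the next two results.

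**Corollary 2.3** (Misspecified Adaptive Rate)**.** For each $\eta\in(0,1]$ there are $K$ and $w$ such that, for all $\mathbf p\in[0,1]^n$,

$$\mathbb E\,d(\mathbf p,\widetilde{\mathbf p})\le\inf_{\mathbf u\in\mathcal S_n^\uparrow}\Big[d(\mathbf p,\mathbf u)+(1+\eta)\beta\Lambda(\mathbf u)+\frac{Cm(\mathbf u)}\eta\Big].$$

Since $|\log(n_{j+1}/n_j)|\le\log(n_j+n_{j+1})$, Jensen's inequality gives $\Lambda(\mathbf u)\le(m-1)\log\log(4en/m)$. Thus, for fixed $\eta$, the remainder never has larger order than in (1.2) or in Theorem 3.1 of Gao et al. [2020]. For the two equal blocks in example (4.1) of Neykov [2019], those results bound the risk by order $\log n$ and $\log\log n$ respectively. Corollary 2.3 bounds it by a constant.

**Corollary 2.4** (Misspecified Non-Adaptive Rate)**.** With $V=h(f_1,f_n)\le1$, the same estimator satisfies

$$\mathbb E\,d(\mathbf p,\widetilde{\mathbf p})\le\min_{\mathbf u\in\mathcal S_n^\uparrow}d(\mathbf p,\mathbf u)+\frac C\eta\big(1+(nV^2)^{1/3}\big).$$

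### 2.1 Minimax optimality

Let $\mathcal S_n^\uparrow(m,R)$ consist of the vectors in $\mathcal S_n^\uparrow$ with at most $m$ maximal constant blocks, the longest of which is at most $R$ times the shortest.

**Proposition 2.5** (The Exact Price of Imbalance)**.** Let $m\ge2$, $R\ge2$ and $n\ge m^3R^2$. With the infimum taken over all estimators,

$$\inf_{\check{\mathbf p}}\ \sup_{\mathbf p\in\mathcal S_n^\uparrow(m,R)}\mathbb E\,d(\mathbf p,\check{\mathbf p})=(\beta+o(1))(m-1)\log\log R$$

as $R\to\infty$, uniformly in $m$ and $n$. For every $R\ge2$, the left side is at least an absolute positive constant times $m$.

So the coefficient $\beta$ in Corollary 2.3 cannot be lowered, and the term of order $m$ is needed. The next result explains why code lengths appear in Theorem 2.2.

**Proposition 2.6** (Kraft Inequality for Risks)**.** Fix any estimator. For integers $k\ge0$ with $2^k<n$, let $r_k$ be its largest risk over the vectors in $\mathcal S_n^\uparrow$ with two blocks of lengths $n-2^k$ and $2^k$. For every $\eta>0$,

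$$\sum_k\exp\big(-(1+\eta)r_k/\beta\big)\le C_\eta,$$

where $C_\eta$ depends only on $\eta$.

Conversely, if numbers $r_k$ satisfy $\sum_ke^{-r_k/\beta}\le1$, Theorem 2.2 gives a single estimator with risks at most $(1+\eta)r_k+C/\eta$ on these classes, for any chosen $\eta\in(0,1]$. This determines all achievable trade-offs between the classes, up to a factor $1+\eta$ and an additive constant.

### 2.2 Binomials

Suppose each coin is tossed $k$ times. List the $kn$ tosses coin by coin, apply the estimator of Corollary 2.3, and average the $k$ estimates belonging to each coin. Repeating every coordinate $k$ times changes neither $m$ nor $\Lambda$. Convexity of $d(x,\cdot)$ therefore gives

$$\mathbb E\,d(\mathbf p,\widetilde{\mathbf p})\le\inf_{\mathbf u\in\mathcal S_n^\uparrow}\Big[d(\mathbf p,\mathbf u)+\frac{(1+\eta)\beta\Lambda(\mathbf u)+Cm(\mathbf u)/\eta}{k}\Big].$$

This is the corresponding improvement of Proposition 2.6 of Neykov [2019].

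### 2.3 The prior

For $\tau\in[0,1]$, let $\hat t(\tau)$ be the smallest minimizer over $t\in\{0,\dots,n\}$ of

$$\hat S_\tau(t)=\sum_{i\le t}\xi_i(O_i-\tau).$$

The increments are nonincreasing in $\tau$, so $\hat t$ is nondecreasing. The same holds for the smallest minimizer over any fixed interval. For $x\in[n]$ put $g(x)=\sup\{\tau:\hat t(\tau)<x\}$, which is a version of the isotonic fit to the pilot.

Thus $\hat t$ predicts a position from a level, and $g$ predicts a level from a position. The prior alternates between the two and pays only for corrections.

Draw a profile from $w$, and an independent stream of i.i.d. integers with law $\nu(z)\propto(1+|z|)^{-2}$. The prior $\Pi$ is the law of the output of the following procedure, which reads from the stream one integer at a time. A *flag* is an integer required to be 0 or 1.

**(P1) Scales.** For each entry $k$ of the profile, read a flag. If it is 1, read $z_1,z_2,z_3$, replace the entry by $k-z_1,k-z_2,k-z_3$, and treat these three entries in the same way. Call the result $k_1,\dots,k_{m'}$. Then read a binary search tree on $[m']$, using two flags per node to say which children exist.

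The subtree rooted at $j$ has the form $\{j^-+1,\dots,j^+-1\}$. Call $j$ *inner* if $j^-\ge1$ and $j^+\le m'$. In that case $j^-$ and $j^+$ are ancestors of $j$.

**(P2) Levels.** Start with $\mathcal C=\{\frac12\}$ and visit the nodes in preorder. Each retained node $j$ will receive a number $\vartheta_j$. For an inner node put

$$\mu_j=\tfrac12(\vartheta_{j^-}+\vartheta_{j^+}),\qquad H_j=\vartheta_{j^+}-\vartheta_{j^-},\qquad T_j=\hat t(\theta^{-1}(\mu_j)).$$

For other nodes put $T_j=0$ if $j^-=0$, and $T_j=n$ otherwise. At node $j$, read an instruction in $\{0,1,2,3\}$.

- Instruction 0: add $\theta^{-1}(\mu_j)$ and $\theta^{-1}(\mu_j\pm H_j/4)$ to $\mathcal C$, and discard the subtree rooted at $j$.
- Instruction 1: set $\rho_j=0$.
- Instruction 2: set $\rho_j=\vartheta_{j^-}$.
- Instruction 3: read $z$, put $b_j=2^{k_j-4}$ and $x_j=b_j(\lfloor T_j/b_j\rfloor+z)$, and set $\rho_j=\theta(g(x_j))$.

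After instruction 1, 2 or 3, read $z'$ and $z''$, put

$$e_j=\lfloor k_j/2\rfloor+z',\qquad \vartheta_j=2^{-e_j}\big(\lfloor2^{e_j}\rho_j\rfloor+z''+\tfrac12\big),$$

and add $\theta^{-1}(\vartheta_j)$ to $\mathcal C$.

**(P3) Bisection.** For each pair of consecutive elements of $\mathcal C$, read a flag. If it is 1, insert their midpoint and treat the two new pairs in the same way. Let $y_1<\dots<y_M$ be the resulting levels.

**(P4) Knots.** For $l<M$, let $y_l^\circ$ be the midpoint of $y_l$ and $y_{l+1}$. For both losses there are $\kappa_l>0$ and $\tau_l\in(y_l,y_{l+1})$ such that

$$d(x,y_l)-d(x,y_{l+1})=\kappa_l(x-\tau_l)\quad\text{for all }x\in[0,1].\tag{2.1}$$

Call gap $l$ *narrow* if $\kappa_l\le2$, and *wide* otherwise. Under squared loss all gaps are narrow. Since $\frac12$ is a level, each gap lies below or above $\frac12$. For each wide gap read $z$ and define a knot $s_l$ as follows.

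- If $y_{l+1}\le\frac12$, let $B_l$ be the largest power of two not exceeding $1/y_{l+1}$, and set $s_l=B_l(\lfloor\hat t(y_l^\circ)/B_l\rfloor+z)$.
- If $y_l\ge\frac12$, let $B_l$ be the largest power of two not exceeding $1/(1-y_l)$, and set $s_l=n-B_l(\lfloor(n-\hat t(y_l^\circ))/B_l\rfloor+z)$.

For a narrow gap, let $J_l$ be the closed integer interval between the knots of the nearest wide gaps on either side, using $0$ or $n$ where there is none. Let $s_l$ be the smallest minimizer of $\hat S_{\tau_l}$ on $J_l$.

Output the vector $\mathbf v(\mathbf s)$ that equals $y_l$ on $(s_{l-1},s_l]$, where $s_0=0$ and $s_M=n$.

The output is instead $(\frac12,\dots,\frac12)$ if an operation is undefined, a level falls outside $(0,1)$, the knots are out of order, or the procedure does not stop. Any missing mass of $w$ also goes to this vector.

### 2.4 Proof of Theorem 2.2

Both losses are Bregman divergences. Hence, for $y,z\in(0,1)$,

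$$d(x,z)\ge d(x,y)+d(y,z)\quad\text{if $y$ lies between $x$ and $z$},\tag{2.2}$$

and for every $c\in[0,1]$,

$$\sum_{i\in I}d(x_i,c)=\sum_{i\in I}d(x_i,\bar x_I)+|I|\,d(\bar x_I,c).\tag{2.3}$$

We use two standard properties of isotonic regression [Robertson et al., 1988, Chapter 1]. First,

$$\sum_{i\le t}p_i\ge\sum_{i\le t}f_i,\quad\text{with equality if $t\in\{0,n\}$ or $f_t<f_{t+1}$}.\tag{2.4}$$

Second, for $\mathbf u\in\mathcal S_n^\uparrow$,

$$d(\mathbf p,\mathbf u)\ge d(\mathbf p,\mathbf f)+d(\mathbf f,\mathbf u),\quad\text{with equality if $u_i$ is a function of $f_i$}.\tag{2.5}$$

The last assertion of the theorem follows from (2.3) and (2.5). For the main assertion we need three lemmas, which are proved in the supplement.

**Lemma 2.7** (Comparison of Losses)**.** For either loss, $d(x,y)\ge h(x,y)^2$ and $\mathrm{kl}(x,y)\ge h(x,y)^2$. If $h(x,y)\le2\min\{\theta(y),1-\theta(y)\}$, then $d(x,y)\le70h(x,y)^2$. Writing $\delta_l=h(y_l,y_{l+1})^2$, a narrow gap satisfies $\kappa_l^2\tau_l(1-\tau_l)\lesssim\delta_l$, and a wide gap satisfies $1/\delta_l\lesssim B_l$.

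**Lemma 2.8** (Pilot Crossings)**.** For $0\le\tau<\tau'\le1$ and $x>0$, each of the events

$$\hat t(\tau)\ge\#\{i:f_i<\tau'\}+x\qquad\text{and}\qquad \hat t(\tau')\le\#\{i:f_i\le\tau\}-x$$

has probability at most $\exp(-x\,h(\tau,\tau')^2/(2K))$.

**Lemma 2.9** (A Search Tree)**.** Given $n_1,\dots,n_{m'}>0$, there is a binary search tree on $[m']$ with $\sum_j\log(\ell_j/n_j)\le2m'$, where $\ell_j$ is the sum of the $n_i$ over the subtree rooted at $j$.

*Proof of Theorem 2.2.* Assume $w(\mathbf k(\mathcal N))>0$. Put $\Gamma=C_0K$, where $C_0\ge16$ is an absolute constant chosen at the end. No constant $C$ below depends on $C_0$.

We construct a deterministic set of levels, and then show that the prior cheaply produces a good vector with those levels. Call $\log(1/\nu(z))$ the *cost* of reading $z$. By Jensen's inequality, a random integer has expected cost at most

$$\log3+2\log(1+\mathbb E|z|).\tag{2.6}$$

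**Step 1: flattening the blocks.** A block of length $L\ge16$ has three parts: its first $\lfloor L/3\rfloor$ points, its last $\lfloor L/3\rfloor$ points, and the middle. Each has length at least $L/4$. As long as cutting some block into these parts lowers $W$ by more than $\Gamma$, do so.

Suppose $a_1$ cuts are made. Denote the new blocks by $N_1,\dots,N_{m'}$, where $m'=m+2a_1$, and put $n_j=|N_j|$ and $c_j=\bar f_{N_j}$. The new value of $W$ is $W'\le W(\mathcal N)-\Gamma a_1$.

On a middle part, $f_i$ lies between the averages over the two outer parts. By (2.3), Lemma 2.7 and the stopping rule,

$$h(f_i,c_j)\le2\sqrt{\Gamma/n_j}\quad\text{on the middle part of $N_j$, if }n_j\ge16.\tag{2.7}$$

Take the tree of Lemma 2.9. Let $G_j$ be the union of the blocks in the subtree rooted at $j$, so that $|G_j|=\ell_j$. Starting from $\mathbf k(\mathcal N)$, stage (P1) produces this tree and the scales $k_j=\lfloor\log_2n_j\rfloor$ at cost at most $Cm'$.

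**Step 2: choosing the levels.** Let $e_j$ be the least integer with $4^{e_j}\ge\ell_j$. Let $\vartheta_j$ be the center of a dyadic subinterval of $[0,1]$ of length $2^{-e_j}$ containing $\theta(c_j)$. Then

$$|\vartheta_j-\theta(c_j)|\le\tfrac12\ell_j^{-1/2},\qquad d(c_j,\theta^{-1}(\vartheta_j))\le18/\ell_j.\tag{2.8}$$

Call an inner node $j$ *misplaced* if $H_j>4\ell_j^{-1/2}$ and at least one of the following holds:

- more than $500\ell_j$ indices to the right of $G_j$ have $\theta(f_i)<\mu_j+H_j/4$;
- more than $500\ell_j$ indices to the left of $G_j$ have $\theta(f_i)>\mu_j-H_j/4$.

In (P2), use instruction 0 at every misplaced node that is reached, and give every other node that is reached its value $\vartheta_j$. This yields a deterministic set $\mathcal C_0\subset(0,1)$ with at most $3m'+1$ elements. Writing $D(\mathcal C)=\sum_i\min_{y\in\mathcal C}d(f_i,y)$, we claim that

$$D(\mathcal C_0)\le W'+18m'.\tag{2.9}$$

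First assign the level $\theta^{-1}(\vartheta_j)$ to all of $N_j$, for every $j$. By (2.3) and (2.8), the total loss against $\mathbf f$ is at most $W'+18m'$. We modify this assignment at each node $j$ where instruction 0 is used.

Since $\ell_{j^\pm}\ge\ell_j$, we have $|\vartheta_{j^\pm}-\theta(c_{j^\pm})|<H_j/8$. On $G_j$ we have $c_{j^-}\le f_i\le c_{j^+}$, so $|\theta(f_i)-\mu_j|\le5H_j/8$. Also $H_j\le2\min\{\mu_j,1-\mu_j\}$. By Lemma 2.7, reassigning $G_j$ to $\theta^{-1}(\mu_j)$ raises the loss by at most $28\ell_jH_j^2$.

Suppose the first alternative in the definition holds; the second is symmetric. The indices it counts have $f_i<c_{j^+}$, so they belong to $N_{j^+}$. Reassign them to $\theta^{-1}(\mu_j+H_j/4)$. By (2.2) and Lemma 2.7, each saves at least $H_j^2/16$. The total saving exceeds $28\ell_jH_j^2$.

No saving is counted twice. The blocks $N_{j^\pm}$ are retained, and a retained block touches at most one discarded subtree on each side. The left one uses only indices where $f_i$ is below the block average, and the right one uses only indices where it is above. This proves (2.9).

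**Step 3: the cost of the levels.** At each retained node we choose an instruction for which

$$\mathbb E|\rho_j-\theta(c_j)|\le C\sqrt{\Gamma/n_j}.\tag{2.10}$$

If $n_j<16$, instruction 1 suffices. If $j$ is inner and $H_j\le4\ell_j^{-1/2}$, instruction 2 suffices, by (2.8) and $c_{j^-}\le c_j\le c_{j^+}$.

Otherwise use instruction 3. Here $n_j/32<b_j\le n_j/16$. Fix a multiple $x_j$ of $b_j$ such that $x_j\pm b_j$ lie in the middle part of $N_j$. Note that $g(x)>\tau$ implies $\hat t(\tau)<x$, and $g(x)<\tau$ implies $\hat t(\tau)\ge x$. By Lemma 2.8, for $y>0$ each of the events

$$\theta(g(x_j))>\theta(f_{x_j+b_j})+y,\qquad\theta(g(x_j))<\theta(f_{x_j-b_j})-y$$

has probability at most $e^{-b_jy^2/(2K)}$. Together with (2.7), this gives (2.10).

We must also specify $x_j$. If $j$ is not inner, then $|T_j-x_j|\le\ell_j$. If it is inner, then $H_j>4\ell_j^{-1/2}$ and $j$ is not misplaced. Applying Lemma 2.8 to the levels $\theta^{-1}(\mu_j)$ and $\theta^{-1}(\mu_j\pm H_j/4)$ gives

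$$\mathbb E|T_j-x_j|\le C\ell_j+CK/H_j^2\le CK\ell_j.$$

So the integer $z$ that produces $x_j$ has $\mathbb E|z|\le CK\ell_j/n_j$.

Finally, $|z'|\le C+\log(\ell_j/n_j)$. Since $2^{e_j}\le2\sqrt{\ell_j}$, (2.10) gives $\mathbb E|z''|\le C\sqrt{\Gamma\ell_j/n_j}$. By (2.6) and Lemma 2.9, the expected cost of (P2) is at most

$$C\sum_j\log(\Gamma\ell_j/n_j)\le Cm'\log\Gamma.$$

**Step 4: a margin at each knot.** Starting from $\mathcal C_0$, insert a midpoint of consecutive levels whenever this lowers $D$ by more than $\Gamma$. Suppose $a_2$ insertions are made, resulting in $\mathcal C=\{y_1<\dots<y_M\}$. Put $S=m+a_1+a_2$. Then $m'\le2S$, $M\le7S$, stage (P3) costs at most $CS$, and

$$D(\mathcal C)\le W(\mathcal N)+36S-\Gamma(a_1+a_2).\tag{2.11}$$

Let $t_l=\#\{i:f_i<\tau_l\}$ and $\mathbf v^*=\mathbf v(\mathbf t)$. This deterministic vector assigns a best level to each $f_i$. By (2.5),

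$$d(\mathbf p,\mathbf v^*)=d(\mathbf p,\mathbf f)+D(\mathcal C).\tag{2.12}$$

Define

$$X_l(s)=\kappa_l\sum_i(p_i-\tau_l)\big(\mathbb 1\{i\le s\}-\mathbb 1\{i\le t_l\}\big),$$

and define $X_l'(s)$ in the same way with an extra factor $1-\xi_i$ in each term. For ordered knots $\mathbf s$, telescoping (2.1) gives

$$\sum_i(1-\xi_i)\big[d(p_i,v_i(\mathbf s))-d(p_i,v_i^*)\big]=\sum_lX_l'(s_l).\tag{2.13}$$

Fix $l$. Inserting $y_l^\circ$ would save, at index $i$,

$$\gamma_i=\big(\min\{d(f_i,y_l),d(f_i,y_{l+1})\}-d(f_i,y_l^\circ)\big)_+ .$$

The stopping rule gives $\sum_i\gamma_i\le\Gamma$. By (2.2) and Lemma 2.7, the larger of $d(f_i,y_l)$ and $d(f_i,y_{l+1})$ exceeds $d(f_i,y_l^\circ)$ by at least $\delta_l/4$. Hence $\kappa_l|f_i-\tau_l|+\gamma_i\ge\delta_l/4$. By (2.4), $X_l(s)$ is at least the sum of $\kappa_l|f_i-\tau_l|$ over the $|s-t_l|$ indices between $s$ and $t_l$. Therefore

$$X_l(s)\ge\max\{0,\ \delta_l|s-t_l|/4-\Gamma\}.\tag{2.14}$$

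**Step 5: wide gaps.** For a wide gap below $\frac12$, let $t_l'$ be $t_l$ rounded down to a multiple of $B_l$. For one above $\frac12$, let $n-t_l'$ be $n-t_l$ rounded down to a multiple of $B_l$. These knots are ordered, because on each side the grids are nested and become coarser away from $\frac12$. We use $s_l=t_l'$ for wide gaps. The intervals $J_l$ are then deterministic, and the full vector $\mathbf s$ in (P4) is ordered. For a narrow gap, let $t_l'$ be the point of $J_l$ nearest to $t_l$. We claim that

$$\sum_lX_l(t_l')\le2M.\tag{2.15}$$

Consider a gap $l$ below $\frac12$, and let $l_1\ge l$ be the first wide gap from $l$ onward. If $l_1$ does not exist or lies above $\frac12$, then $t_l'=t_l$. Otherwise $0\le t_l-t_l'<B_{l_1}$. Moving a knot one place to the left raises $X_l$ by at most

$$\kappa_l\tau_l=d(0,y_{l+1})-d(0,y_l)\le2(y_{l+1}-y_l).$$

The gaps that share a given $l_1$ thus contribute at most $2y_{l_1+1}B_{l_1}\le2$. Gaps above $\frac12$ are symmetric, which proves (2.15).

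Next we bound the cost of a wide knot. If $h(f_i,y_l^\circ)\le\sqrt{\delta_l}/30$, Lemma 2.7 gives

$$\gamma_i\ge\big[(7/15)^2-70/900\big]\delta_l\ge\delta_l/8.$$

If $f_i$ lies between $\tau_l$ and $y_l^\circ$, then (2.1) and (2.2) give $\gamma_i\ge\delta_l/4$. So at most $8\Gamma/\delta_l$ indices are of either kind. Lemma 2.8, applied to $y_l^\circ$ and the two levels at $h$-distance $\sqrt{\delta_l}/30$ from it, now yields

$$\mathbb E|\hat t(y_l^\circ)-t_l|\le C\Gamma/\delta_l\le C\Gamma B_l.$$

By (2.6), stage (P4) has expected cost at most $CM\log\Gamma$. Adding the four stages, the output $\mathbf v=\mathbf v(\mathbf s)$ satisfies

$$\mathbb E\log\frac1{\Pi(\mathbf v)}\le\log\frac1{w(\mathbf k(\mathcal N))}+CS\log\Gamma.\tag{2.16}$$

**Step 6: narrow gaps.** Fix a narrow gap and put

$$\sigma_i^2=\kappa_l^2\,\mathbb E(O_i-\tau_l)^2=\kappa_l^2\big[\tau_l(1-\tau_l)+(1-2\tau_l)(p_i-\tau_l)\big].$$

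By Lemma 2.7 and (2.14), the sum of $\sigma_i^2$ over the indices between $t_l$ and $s$ is at most

$$C\delta_l|s-t_l|+2X_l(s)\le C(\Gamma+X_l(s)).$$

Let $\hat X_l(s)=K\kappa_l[\hat S_{\tau_l}(s)-\hat S_{\tau_l}(t_l)]$. The two processes $\hat X_l-X_l$ and $X_l'-(1-1/K)X_l$ vanish at $t_l$. Each has independent centered increments $Z_i$ with $|Z_i|\le4K$ and $\mathbb EZ_i^2\le K\sigma_i^2$.

Take $\lambda=(K\Gamma)^{-1/2}\le1/(4K)$. The bound $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb Ee^{\pm\lambda Z_i}\le e^{\lambda^2K\sigma_i^2}$. Apply the maximal inequality for nonnegative supermartingales to both processes, both signs and both directions from $t_l$. It gives a variable $\Xi\ge0$ with $\mathbb E\Xi\le8$ such that, for all $s$, both processes are at most

$$C\lambda K(\Gamma+X_l(s))+\Xi/\lambda\ \le\ \tfrac12X_l(s)+U,\qquad U=(C+\Xi)\sqrt{K\Gamma},$$

in absolute value. The last inequality holds once $C_0$ is large, since $\lambda K=C_0^{-1/2}$.

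The definition of $s_l$ gives $\hat X_l(s_l)\le\hat X_l(t_l')$. Hence $X_l(s_l)\le3X_l(t_l')+4U$, and so $X_l'(s_l)\le\frac92X_l(t_l')+7U$. For a wide gap $s_l$ is deterministic, so $\mathbb EX_l'(s_l)\le X_l(t_l')$. Summing and using (2.15),

$$\mathbb E\sum_lX_l'(s_l)\le CS\sqrt{K\Gamma}.\tag{2.17}$$

**Step 7: conclusion.** Lemma 2.1, (2.13), (2.16) and (2.17) give, for each fold,

$$\mathbb E\sum_i(1-\xi_i)[d(p_i,q_i)-d(p_i,v_i^*)]\le\beta\log\frac1{w(\mathbf k(\mathcal N))}+CS\sqrt{K\Gamma}.$$

Sum over the $K$ folds and divide by $K-1$. Each coin occurs exactly $K-1$ times, and $d(p_i,\cdot)$ is convex. With (2.11) and (2.12), we obtain, for an absolute constant $C_1$,

$$\mathbb E\,d(\mathbf p,\widetilde{\mathbf p})\le d(\mathbf p,\mathbf f)+W(\mathcal N)+\frac{K\beta}{K-1}\log\frac1{w(\mathbf k(\mathcal N))}+C_1S\sqrt{K\Gamma}-\Gamma(a_1+a_2).$$

Choose $C_0\ge C_1^2$, so that $C_1\sqrt{K\Gamma}\le\Gamma$. The last two terms then total at most $\Gamma m=C_0Km$. $\square$

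## 3 DISCUSSION

Under monotonicity, knowing each block length within a factor of two is enough to attain the parametric rate. This remains true under misspecification and for probabilities equal to 0 or 1. The iterated logarithm in worst-case bounds is the cost of not knowing these scales.

Our bounds hold in expectation, and we have not optimized the constant $C$. The estimator need not be monotone, and we do not claim that it can be computed efficiently. We also leave open which trade-offs between profiles are achievable with more than two blocks.

## SUPPLEMENT

### A Proofs of the lemmas

*Proof of Lemma 2.1.* We first check that $d(y,q_i)\le\Psi_i(y)$ for $y\in\{0,1\}$. Under Kullback–Leibler loss this is an equality. Under squared loss, $q_i\in[0,1]$, and $\Psi_i(y)-(y-q_i)^2$ takes the same value $c$ at $y=0$ and $y=1$. For $Y\sim Ber(q_i)$ and any $v$, Hoeffding's lemma gives

$$\mathbb Ee^{2(Y-q_i)^2-2(Y-v)^2}=\mathbb Ee^{4(v-q_i)(Y-q_i)-2(v-q_i)^2}\le1.$$

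Averaging over $\Pi_i$ shows that $e^{-2c}\le1$, so $c\ge0$.

The sum of $\Psi_i(O_i)$ over $\{i:\xi_i=0\}$ telescopes. Keeping only the term of $\mathbf v$ in the resulting mixture gives

$$\sum_i(1-\xi_i)[d(O_i,q_i)-d(O_i,v_i)]\le\beta\log(1/\Pi(\mathbf v)).$$

Each bracket is affine in $O_i$. Given the pilot and the earlier tosses, $q_i$ and $v_i$ are fixed and a toss with $\xi_i=0$ has mean $p_i$. Take expectations. $\square$

*Proof of Lemma 2.7.* Under squared loss, the claims follow from Pinsker's inequality and $\kappa_l=2(y_{l+1}-y_l)$.

Under Kullback–Leibler loss, write $x=\sin^2A$ and $y=\sin^2B$ with $A,B\in[0,\pi/2]$, so that $|A-B|=\pi h/2$. Jensen's inequality gives $\mathrm{kl}(x,y)\ge-2\log\cos(A-B)\ge h^2$. The condition for the upper bound implies $\sin2B\ge h$, and hence $\sin(A+B)\le(1+\pi/2)\sin2B$. For $h>0$,

$$\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)}=\frac{4\sin^2(A-B)\sin^2(A+B)}{\sin^22B}\le\pi^2(1+\pi/2)^2h^2\le70h^2.$$

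Here $\kappa_l=\operatorname{logit}y_{l+1}-\operatorname{logit}y_l$. As functions of $\operatorname{logit}x$, the map $\theta$ has derivative $\sqrt{x(1-x)}/\pi$, and $\log(x(1-x))$ is 1-Lipschitz. A narrow gap therefore has $\sqrt{\delta_l}\ge\kappa_l\sqrt{\tau_l(1-\tau_l)}/(e\pi)$. A wide gap below $\frac12$ has $y_{l+1}/y_l\ge e^2/2$, so

$$\sqrt{\delta_l}\ge\tfrac2\pi(\sqrt{y_{l+1}}-\sqrt{y_l})\gtrsim\sqrt{y_{l+1}}\gtrsim B_l^{-1/2}.$$

Gaps above $\frac12$ are symmetric. $\square$

*Proof of Lemma 2.8.* Let $t_0=\#\{i:f_i<\tau'\}$. By (2.4), the average of $\mathbf p$ over $(t_0,t]$ is at least $\tau'$ for every $t>t_0$. For $\lambda\ge0$, the function $\psi(y)=ye^{-\lambda(1-\tau)}+(1-y)e^{\lambda\tau}$ is affine and nonincreasing. Also

$$\mathbb Ee^{-\lambda\xi_i(O_i-\tau)}=1+(\psi(p_i)-1)/K\le e^{(\psi(p_i)-1)/K}.$$

Thus

$$\exp\sum_{t_0<i\le t}\big[-\lambda\xi_i(O_i-\tau)+(1-\psi(p_i))/K\big]$$

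is a nonnegative supermartingale started at 1. Suppose $\psi(\tau')\le1$. On the first event, its value at $t=\hat t(\tau)$ is at least $e^{x(1-\psi(\tau'))/K}$, because $\hat S_\tau(t)\le\hat S_\tau(t_0)$. The event therefore has probability at most $e^{-x(1-\psi(\tau'))/K}$. Finally, with $h=h(\tau,\tau')\le1$,

$$\inf_{\lambda\ge0}\psi(\tau')=e^{-\mathrm{kl}(\tau,\tau')}\le e^{-h^2}\le1-h^2/2.$$

The argument applies to any minimizer of $\hat S_\tau$. Reversing the indices and exchanging heads with tails therefore gives the second bound. $\square$

*Proof of Lemma 2.9.* We use the weighted random search tree of Seidel and Aragon [1996]. Give node $j$ an independent exponential clock of rate $n_j$. Make the earliest node the root, and recurse on each side.

Let $\ell_j^-$ and $\ell_j^+$ be the total weights of the left and right subtrees of $j$. If $\ell_j^+\ge x>0$, then $j$ rings before every node in the shortest run $j+1,j+2,\dots$ of total weight at least $x$. This has probability at most $n_j/(n_j+x)$. Hence $\mathbb E\log(1+\ell_j^+/n_j)\le1$, and likewise for $\ell_j^-$. Since $\ell_j/n_j\le(1+\ell_j^-/n_j)(1+\ell_j^+/n_j)$, the sum in the lemma has expectation at most $2m'$. Some realization therefore satisfies the bound. $\square$

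### B Proofs of the corollaries

*Proof of Corollary 2.3.* Every profile satisfies $n/2<\sum_j2^{k_j}\le n$. It is therefore determined by $m$ and its increments $z_j=k_{j+1}-k_j$. Since $\sum_{z\in\mathbb Z}(1+|z|)^{-1-\eta/3}\le7/\eta$, the weights

$$w(\mathbf k)=2^{-m}\prod_{j<m}\frac\eta7(1+|z_j|)^{-1-\eta/3}$$

have total mass at most one. Also $1+|z_j|\le2(1+|\log(n_{j+1}/n_j)|)$. Take $K=1+\lceil3/\eta\rceil$, apply Theorem 2.2 to the blocks of $\mathbf u$, and use $(1+\eta/3)^2\le1+\eta$. $\square$

*Proof of Corollary 2.4.* We use adaptive halving, as in Birman and Solomjak [1967]. Starting from $[n]$, split an interval $I$ as evenly as possible whenever $|I|\,h(f_{\min I},f_{\max I})^2>1$.

An interval produced at depth $r$ has length within a factor 2 of $n2^{-r}$. By monotonicity of $\mathbf f$, at most $\min\{2^r,V\sqrt{2n2^{-r}}\}$ intervals are split at that depth. Summing over $r$, the final partition has $m\lesssim1+(nV^2)^{1/3}$ blocks. Comparing with the midpoint of the extreme values of $\mathbf f$ on each block, (2.3) and Lemma 2.7 give $W\le18m$.

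The absolute depth differences of consecutive leaves sum to at most twice the number of edges in the halving tree. Thus $\sum_j|k_{j+1}-k_j|\lesssim m$, and $\log(1/w)\lesssim m/\eta$. Apply Theorem 2.2 and (2.5). $\square$

### C Proofs of the lower bounds

Since $\mathrm{kl}(x,y)\ge2(x-y)^2$, it suffices to prove the lower bounds for squared loss. By convexity we may restrict to nonrandomized estimators. Hiding a step at one of many geometrically spaced scales is the device of Gao et al. [2020]. The next lemma sharpens it to give the constant. Write $\|\cdot\|_Z$ for the Euclidean norm restricted to $Z\subset[n]$.

**Lemma C.1** (A Hidden Step)**.** For $\delta\in(0,\frac14)$ there is $\epsilon>0$ with the following property. Let $\mathbf p^0$ and finitely many vectors $\mathbf p^0+\phi_r$ have all entries within $\epsilon$ of $\frac12$, and let $\mathbb P_0$ and $\mathbb P_r$ be the corresponding laws of the tosses. Put $\mathcal E_r=\|\phi_r\|_2^2>0$. Suppose there are disjoint sets $Z_r\subset Z$ with $\|\phi_r\|_{Z_r}^2\ge(1-\delta)^2\mathcal E_r$. Then for any estimator $\check{\mathbf p}$, the events

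$$A_r=\{\|\check{\mathbf p}-\mathbf p^0-\phi_r\|_Z^2\le(1-2\delta)^2\mathcal E_r\}$$

satisfy

$$\sum_r\mathbb P_0(A_r)\le\frac4{\delta^2},\qquad\mathbb P_r(A_r)\le e^{2(1+\delta)\mathcal E_r}\,\mathbb P_0(A_r)+\frac C{\delta^2\mathcal E_r}.$$

*Proof.* On $A_r$, the triangle inequality gives $\|\check{\mathbf p}-\mathbf p^0\|_{Z_r}\ge\delta\sqrt{\mathcal E_r}$ and $\|\check{\mathbf p}-\mathbf p^0\|_Z\le2\sqrt{\mathcal E_r}$. So $Z_r$ carries a fraction at least $\delta^2/4$ of $\|\check{\mathbf p}-\mathbf p^0\|_Z^2$. At most $4/\delta^2$ of the events can therefore occur together.

For small $\epsilon$, the variable $\log(d\mathbb P_r/d\mathbb P_0)$ has mean at most $(2+\delta)\mathcal E_r$ and variance at most $C\mathcal E_r$ under $\mathbb P_r$. Split $A_r$ according to whether this variable exceeds $2(1+\delta)\mathcal E_r$, and apply Chebyshev's inequality. $\square$

*Proof of Proposition 2.5.* On the class in question, $\Lambda\le(m-1)\log(1+\log R)$. Corollary 2.3 with $\eta=(\log\log R)^{-1/2}$ gives the asymptotic upper bound.

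For the lower bound, fix $\delta\in(0,\frac14)$, let $R$ be large, and put $\lambda=\log\log R$. If $m\le\lambda^2$, take $b=1$ and $q=m-1$. Otherwise take $q=\lfloor\lambda\rfloor$ and $b=\lfloor m/(q+1)\rfloor$. In both cases $b(q+1)\le m$, $q\le\lambda^2$ and $bq\ge(1-o(1))(m-1)$. Define

$$Q=\lceil1/\delta\rceil,\qquad M=\Big\lfloor\frac{\log R}{2q\log Q}\Big\rfloor,\qquad\mathcal E=\frac{1-2\delta}2\log M,$$

$$\ell_r=\Big\lfloor\frac n{2b\sqrt R}\Big\rfloor Q^r,\qquad a_r=\sqrt{\mathcal E/\ell_r}.$$

Then $\log M=(1+o(1))\lambda$ and $\ell_{qM}\le n/(2b)$. The assumption $n\ge m^3R^2$ gives $ma_0\le2\sqrt{\mathcal E}R^{-3/4}=o(1)$.

Divide $[n]$ into $b$ segments as evenly as possible. Within each segment, number the positions $x=1,2,\dots$ from the right. Independently for each segment and each $s\in[q]$, draw $r_s$ uniformly from $\{(s-1)M+1,\dots,sM\}$. On segment $l$ let the success probability be

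$$\tfrac12+(l-1)qa_0+\sum_{s=1}^qa_{r_s}\mathbb 1\{x\le\ell_{r_s}\}.$$

The resulting vector is nondecreasing, has entries in $[\frac12,\frac12+ma_0]$, and has $b(q+1)$ blocks. Their lengths lie between $\ell_0$ and $2n/b$, whose ratio is at most $8\sqrt R\le R$. So it belongs to $\mathcal S_n^\uparrow(m,R)$.

Fix a segment and an index $s$, and condition on all the other draws. Apply Lemma C.1 with $\phi_r=a_r\mathbb 1\{x\le\ell_r\}$ on this segment, and with

$$Z=\{\ell_{(s-1)M}<x\le\ell_{sM}\},\qquad Z_r=\{\ell_{r-1}<x\le\ell_r\}.$$

It gives

$$\frac1M\sum_r\mathbb P_r(A_r)\le\frac4{\delta^2}M^{(1+\delta)(1-2\delta)-1}+\frac C{\delta^2\mathcal E}=o(1).$$

The Bayes risk on $Z$ is thus at least $(1-o(1))(1-2\delta)^2\mathcal E$. The $bq$ sets $Z$ are disjoint, so the total risk is at least $(1-o(1))(1-2\delta)^3(m-1)\lambda/2$. Let $\delta\downarrow0$.

For the last assertion, take $m$ blocks of nearly equal length. Give block $j$ the value $\frac14+\frac16(2j+\omega_j)\sqrt{m/n}$, where $\omega\in\{0,1\}^m$. These vectors lie in $\mathcal S_n^\uparrow(m,2)\cap[\frac14,\frac34]^n$. Changing one $\omega_j$ changes only block $j$, by a squared distance between $1/72$ and $1/18$. The two laws have Kullback–Leibler divergence at most $8/27$. Pinsker's inequality and Assouad's lemma [Tsybakov, 2009, Section 2.7] give a risk of order at least $m$. $\square$

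*Proof of Proposition 2.6.* Choose $\delta\in(0,\frac14)$ with $(1+\delta)/(1-2\delta)^3\le1+\eta$, and an integer $L$ with $2^{-L}\le\delta$. Put

$$\mathcal E_k=r_k/(1-2\delta)^3+\mathcal E_*,$$

where $\mathcal E_*=\mathcal E_*(\delta)$ is large enough that the last term in Lemma C.1 is at most $\delta$.

The indices with $r_k>k$ contribute at most $\sum_ke^{-2k}$ to the sum. For the others, $\sqrt{\mathcal E_k/2^k}\le\epsilon$ as soon as $k\ge k_0$, for some $k_0\ge L$ depending only on $\delta$. The indices $k<k_0$ contribute at most $k_0$.

Consider the remaining indices in one residue class modulo $L$. Take $\mathbf p^0=(\frac12,\dots,\frac12)$ and $Z=[n]$. Let $\phi_k$ equal $\sqrt{\mathcal E_k/2^k}$ on the last $2^k$ coordinates and zero elsewhere. Let $Z_k$ be those coordinates with the last $2^{k-L}$ removed.

By Markov's inequality, $\mathbb P_k(A_k)\ge2\delta$. Lemma C.1 then gives $\mathbb P_0(A_k)\ge\delta e^{-2(1+\delta)\mathcal E_k}$, and hence

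$$\sum_ke^{-2(1+\eta)r_k}\le4\delta^{-3}e^{2(1+\delta)\mathcal E_*}$$

over this residue class. Summing over the $L$ classes completes the proof. $\square$
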